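# cTransit-MP: Transit-Prioritized Max-Pressure Control of Point-Queue Networks with a Long-Run Queue Bound Independent of the Penetration Rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max-pressure control; Transit signal priority; Connected vehicle; Network stability; Vanishing penetration rate

**Abstract.** Transit-MP (Tan et al., 2025) is a max-pressure (MP) controller that prioritizes transit using connected vehicle (CV) data. Its stability theorem covers the full admissible demand region only for a uniform penetration rate. It also presupposes bounded link travel times, and its queue bound diverges as the penetration rate falls. This study proposes a calibrated version, cTransit-MP, in which Transit-MP chooses phases within green budgets that each intersection learns from its own CV data. We consider first-in-first-out point queues with unlimited storage, bounded running and dwell times, no lost time, and steady demand on arbitrary routes. Every movement must lie on some route whose CVs appear, up to time $T$ and with probability $1-o(1/T)$, at gaps of at most $T^\gamma$ for some $\gamma<1/2$. Penetration rates may thus be unknown, heterogeneous, zero on most routes, and vanishing over time. We prove strong stability in the whole interior of the admissible region, with a long-run bound on queues and link travel times that does not depend on the penetration rates. When vehicles turn independently with fixed ratios, the mean queue is $O(1/\epsilon)$ for capacity margin $\epsilon$, an order that full observation cannot improve in general. No controller using only real-time CV data has these guarantees.

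## 1 Introduction

Max-pressure (MP) control lets each intersection choose its phase from local measurements while stabilizing the whole network. It originates in packet scheduling (Tassiulas and Ephremides, 1992). Varaiya (2013) established it for signalized point-queue networks with exactly observed queues. Al Asif et al. (2026) review the later literature, of which two streams matter here.

The first stream changes the traffic measure. Examples are position-weighted density (Li and Jabari, 2019), head-of-line delay at an isolated intersection (Wu et al., 2018), and travel time (Mercader et al., 2020). Stability also survives bounded errors in queue measurements (Hsieh et al., 2017). When only connected vehicles (CVs) are seen, however, the error is unbounded and depends on the control itself. CV-MP (Tan et al., 2026) treats this case, with a guaranteed demand region that shrinks when penetration rates differ between movements. Zhu and Tan (2026) obtain the strictly stabilizable region for compositions of MP rules under finite-storage dynamics, for movement states that are uniformly bounded. *These results leave open how few CVs suffice when travel times are not bounded in advance.*

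The second stream adds transit signal priority, through hard constraints (Xu et al., 2022) or occupancy weights (Ahmed et al., 2024). The closest work is Transit-MP (Tan et al., 2025), which joins the two streams. Its main theorem asserts stability in the interior of the admissible region for a uniform penetration rate $\pi>0$, with a drift constant containing a term proportional to $1/\pi$. For unequal rates, the region is multiplied by $\pi^{min}/\pi^{max}$. A variant for sparse CVs, mTransit-MP, uses externally estimated arrival rates and is shown to avoid queue starvation, but not to be stable. *A stability guarantee that does not weaken as CVs become sparse is therefore missing.*

This study proposes cTransit-MP, a modification of Transit-MP, and makes three contributions for the point-queue model of Section 2.

1. We prove strong stability in the whole interior of the admissible region, with a long-run bound independent of the penetration rates (Theorem 2). Each movement needs only one route carrying CVs, and the penetration rate on that route may decay like $t^{-\gamma}$ for any $\gamma<1/2$. The bound on link travel times is a conclusion rather than a hypothesis.
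2. For independent turns with fixed ratios, we bound the long-run mean queue by $O(1/\epsilon)$, where $\epsilon$ is the capacity margin. This order cannot be improved in general, even with full observation (Theorem 3).
3. We show that a modification is necessary. Every controller using only real-time CV data has a mean queue of order at least $1/\pi$ for some admissible demand, and is unstable for that demand when the penetration rate vanishes (Theorem 1).

Several tools are borrowed. Head-of-line weights go back to McKeown et al. (1999), and Ji et al. (2013) used per-flow sojourn times in multihop networks. Our Lyapunov function adapts the entropy functions of Bramson (1996) and Bramson et al. (2017) for fully observed first-in-first-out (FIFO) networks. We combine it with fluid limits (Dai, 1995) and with rescaling at a maximum, a device from elliptic equations (Gidas and Spruck, 1981). The budgets resemble deficit round robin (Shreedhar and Varghese, 1996). Increasingly rare forced measurements are due to Robbins (1952), and learning-aided back-pressure was studied by Huang et al. (2014).

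## 2 Preliminaries

### 2.1 Network definition

Let $\mathcal N$ be the finite set of intersections. Intersection $n$ controls the movements $j\in\mathcal M_n$, and there are $J$ movements in total. Its phases form a set $\mathcal S_n\subseteq\{0,1\}^{\mathcal M_n}$, and each movement belongs to some phase. The controller may withhold green from a movement of the chosen phase. The saturation flow $c_j$ is a positive integer.

Time is discrete, and the network is empty at time $0$. A vehicle is *born* when it enters the network. It then follows a *route* $r$, a finite sequence of $|r|$ movements in which repetitions are allowed.

A vehicle that enters movement $j$ at time $e$ joins its FIFO stop-line queue at some time in $[e,e+d]$. The constant $d$ covers running and dwelling, and the joining time is otherwise arbitrary. If $j$ is green in step $t$, it discharges the first $c_j$ queued vehicles, or all of them if there are fewer. They enter their next movements, or leave the network, at time $t+1$. Storage is unlimited.

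The link travel time of a vehicle at time $t$ is $t-e$. We write:

- $z_j(t)$ for the number of vehicles on $j$, and $z=\sum_j z_j$;
- $H_j(t)$ for the largest link travel time on $j$, $\mathbf H=(H_j)_j$, and $H=\max_jH_j$;
- $\hat H_j(t)$ for the largest link travel time of a CV on $j$, and $\hat{\mathbf H}=(\hat H_j)_j$.

An empty maximum is $0$. The dynamics give two facts.

**(F1)** A vehicle that enters $j$ more than $d$ steps before another one is ahead of it in the queue order.

**(F2)** If $j$ is green in step $t$ and $H_j(t+1)>d$, then $j$ discharges exactly $c_j$ vehicles in that step.

Let $\nu_r(I)$ count the births on route $r$ during an interval $I$ of positive integer times.

**Assumption 1 (Demand).** The routes form a countable set $\mathcal R$, have rates $a_r>0$, and together use every movement. The lists of routes born at different times are independent. There are constants $M\ge1$ and $\alpha>0$ such that at most $M$ vehicles are born per step and, for all $r$, $I$ and $t$,
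$$\big|\mathbb E\nu_r(I)-a_r|I|\big|\le M,\qquad \mathbb E\sum_{v\text{ born at }t}e^{4\alpha|r_v|}\le M .$$

This covers timetabled transit lines, random demand on fixed routes, and independent turning in open networks with circuits. Fatou's lemma gives $\sum_ra_re^{4\alpha|r|}\le M$. At most $q=M+\sum_jc_j$ vehicles enter movements in one step, so
$$z_j\le q(H_j+1),\qquad z\le q(H+1).\tag{1}$$

**Assumption 2 (CV coverage).** There are $\gamma\in(0,1/2)$ and a finite set $\mathcal R_0\subseteq\mathcal R$ of routes that together use every movement, with the following property. Let $\mathcal C_T$ be the event that every $\lceil T^\gamma\rceil$ consecutive times in $[1,T]$ contain a CV birth on each route of $\mathcal R_0$. Then $\Pr(\mathcal C_T)=1-o(1/T)$.

Suppose, for example, that vehicles born on $\mathcal R_0$ at time $t$ are independently connected with probability at least $\pi t^{-\gamma'}$, where $\pi>0$ and $0\le\gamma'<\gamma$. A given interval then has no route-$r$ CV with probability at most $\exp(-\pi T^{-\gamma'}(a_rT^\gamma-M)/M)$, so Assumption 2 holds. The case $\gamma'=0$ includes any constant route penetration rates that give each movement a positive CV flow. The assumption also holds when timetabled buses cover the movements and no private car is connected.

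### 2.2 Transit-MP

Transit-MP chooses the phase $s\in\mathcal S_n$ that maximizes
$$P_n(s,t)=\sum_{j\in\mathcal M_n}s_j\tilde c_j\Big(\sum_{v\in\mathcal V^{cv}_j}\beta_vp_v\tau_v-\sum_{j'}R_{j'j}\sum_{v\in\mathcal V^{cv}_{j'}}\beta_v\tau_v\Big).\tag{2}$$
Here $\mathcal V_j^{cv}$ is the set of CVs on $j$, $p_v$ is the occupancy, $\tau_v$ is the normalized link travel time, and $R_{j'j}$ is the turning ratio from $j$ to $j'$. The indicator $\beta_v$ removes a transit vehicle until it has passed the last station on its link. The coefficient $\tilde c_j$ is $0$ if the bracket computed with all $p_v=1$ is negative, and is $c_j$ otherwise.

Tan et al. (2025) analyze (2) for continuous densities on finite links fed by unbounded source queues. They take link travel times to be bounded. They also assume that a source queue is bounded whenever it cannot discharge at saturation flow. Our vehicle-level model uses neither hypothesis, but it does not describe spillback.

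Call a controller *real-time* if it draws its phase, with fresh randomness, from a distribution that depends only on the data of the CVs currently present. CV-MP and Transit-MP with a fixed tie-breaking rule are examples.

**Theorem 1 (Limit of real-time CV control).** *Consider one intersection with two conflicting movements, $c_1=c_2=1$ and $d=0$. Let the CV labels be independent of the controller's randomness. For every real-time controller, there is a periodic demand using $7/8$ of the capacity for which $\bar z=\liminf_T\frac1T\sum_{t<T}\mathbb Ez(t)$ satisfies the following.*

1. *If vehicles are independently connected with probability $0<\pi\le1/64$, then $\bar z\ge1/(1024\pi)$.*
2. *If the expected number of CVs born by time $T$ is $o(T)$, then $\bar z=\infty$.*

*Proof.* When no CV is present, one movement, say movement 1, is green with probability at most $1/2$. Give it a birth at three of every four times, and give movement 2 a birth at every eighth time. Let $h$ be a positive multiple of $8$. Condition on the labels, and consider a block $(t,t+4h]$ without CV births.

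If a CV is present at time $t+2h$, it has been present since time $t$, and all later births on its movement wait behind it. Hence $z\ge h/8$ on $(t+h,t+2h]$.

Otherwise no CV is present during $[t+2h,t+4h]$. For $h<m\le2h$, the conditional mean of $z(t+2h+m)$ is then at least $3m/4-1-m/2\ge h/8$.

In both cases the expected average of $z$ over the block is at least $h/32$. For part 1, take $h=8\lfloor1/(64\pi)\rfloor\ge1/(16\pi)$, so that a block has no CV birth with probability at least $1/2$. For part 2, the expected fraction of blocks with a CV birth tends to zero. Thus $\bar z\ge h/32$ for every $h$. ∎

Some coverage is necessary even for controllers with memory. Without any CVs, the signals at this intersection cannot depend on the demand. One movement then has expected green share at most $1/2$ along a sequence of horizons, and demand $3/4$ on it is not stabilized.

## 3 cTransit-MP in sparse CV environments

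### 3.1 cTransit-MP

The intersections share a clock. *Epoch* $i\ge1$ is $[4^i,4^{i+1})$, and steps $0,\dots,3$ are attached to epoch 1. The *counting window* of epoch $i$ is $[4^i,4^i+2^i)$. Its *tolerance* is $\Delta_i=2^i/i^2$.

A *split* at $n$ is a probability vector $\sigma$ on $\mathcal S_n$. It offers movement $j\in\mathcal M_n$ the rate $\mu_j(\sigma)=c_j\sum_s\sigma(s)s_j$, and we set the other coordinates of $\boldsymbol\mu(\sigma)$ to zero. Let $\Sigma_n^i$ be the set of splits giving every phase at least $1/(i|\mathcal S_n|)$. These sets increase with $i$.

Intersection $n$ stores a *plan* $\hat\sigma_n$, initially uniform, and a credit $Y_s$ for each phase, initially zero. The only parameter is an integer *budget* $B\ge0$. In step $t$ of epoch $i$, the intersection applies three rules.

**Target.** If
$$\max_{\sigma\in\Sigma_n^i}\boldsymbol\mu(\sigma)\cdot\hat{\mathbf H}(t)\le\boldsymbol\mu(\hat\sigma_n)\cdot\hat{\mathbf H}(t)+\Delta_i,\tag{3}$$
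the target split $\sigma_{n,t}$ is the plan. Otherwise it is a maximizer of the left side.

**Phase.** The intersection runs Transit-MP over the phases that have not overdrawn their budget:
$$s_n^*(t)\in\arg\max_{s:\,Y_s(t)\ge-B}P_n(s,t),\qquad Y_s(t+1)=Y_s(t)+\sigma_{n,t}(s)-\mathbf 1\{s=s_n^*(t)\}.\tag{4}$$
The credits sum to zero, so some phase is always available.

**Count.** Inside the counting window, green is withheld from $j$ unless at least $c_j$ CVs are in its stop-line queue. At the end of the window, let $\hat\lambda_j$ be $2^{-i}c_j$ times the number of greens shown to $j$ in the window. The plan is replaced by
$$\hat\sigma_n\in\arg\max_{\sigma\in\Sigma_n^i}\ \min_{j\in\mathcal M_n}\big(\mu_j(\sigma)-\hat\lambda_j\big).\tag{5}$$

Every green in a counting window is saturated. Hence $\hat\lambda_j$ is the exact discharge rate of *all* vehicles, obtained without knowing any penetration rate. This rate is close to the demand when the backlog of the network is small compared with the window. Rule (3) ensures this even when all plans are wrong.

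The three rules use no demand or route information beyond what enters (2). The proofs use no property of $P_n$, so occupancies may vary arbitrarily and the turning ratios in (2) may be inaccurate.

### 3.2 Network stability of cTransit-MP

#### 3.2.1 Definitions and Lemmas

**Definition 1 (Admissible demand).** The flow of movement $j$ is $\lambda_j=\sum_ra_r\,\#\{m:r_m=j\}$. The *margin* of the demand is
$$\epsilon=\min_n\ \max_\sigma\ \min_{j\in\mathcal M_n}\big(\mu_j(\sigma)-\lambda_j\big),$$
where $\sigma$ ranges over all splits at $n$. The demand belongs to $\Lambda^{int}$ if $\epsilon>0$.

This includes the interior of the region of Tan et al. (2025). For movement-level demand $\mathbf a$, their condition is $\mathbf a\preceq(\mathbf I-\mathbf R)\mathbf c\bar{\mathbf s}-\epsilon'\mathbf 1$ with $\epsilon'>0$. It implies $\boldsymbol\lambda=(\mathbf I-\mathbf R)^{-1}\mathbf a\preceq\mathbf c\bar{\mathbf s}-\epsilon'\mathbf 1$.

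**Definition 2 (Strong stability).** The network is strongly stable if $\limsup_T\frac1T\sum_{t<T}\mathbb Ez(t)<\infty$.

Write $\boldsymbol\mu(t)=\sum_n\boldsymbol\mu(\sigma_{n,t})$ for the target rates, and $s_j^*(t)$ for the coordinates of the chosen phases. Put $S=\max_n|\mathcal S_n|$ and $b=qS^2(B+1)$.

**Lemma 1 (Tracking of the target).** *For every movement $j$ and interval $I$,*
$$\Big|\sum_{t\in I}\big(c_js_j^*(t)-\mu_j(t)\big)\Big|\le b .$$
*Before time $4^{i+1}$, every phase is chosen at least once in any $Q_i=iS^2(B+2)$ consecutive steps.*

*Proof.* By (4), every credit is at least $-B-1$. Since the credits sum to zero, each is at most $(S-1)(B+1)$. The number of times that $s$ is chosen in $I$ therefore differs from $\sum_{t\in I}\sigma_{n,t}(s)$ by at most $S(B+1)$. Summing over the phases serving $j$ gives the first claim. The second follows from $\sigma_{n,t}(s)\ge1/(iS)$. ∎

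Assumption 2 concerns births only. The next lemma shows that upstream signals cannot deprive a movement of CVs for much longer.

**Lemma 2 (Propagation of CV coverage).** *There are deterministic numbers $\Gamma_i>d$ with $\Gamma_i=o(\Delta_i)$ such that, on $\mathcal C_{4^{i+1}}$, for all $j$ and all $t<4^{i+1}$:*

1. *$0\le H_j(t)-\hat H_j(t)\le\Gamma_i$;*
2. *green is not withheld from $j$ in step $t$ if $H_j(t)\ge\Gamma_i$.*

*Proof.* Let $T=4^{i+1}$ and $r\in\mathcal R_0$. Define $g_1=\lceil T^\gamma\rceil$ and
$$g_{m+1}=(q+1)g_m+2d+Q_iq(g_m+2d+1)+1 .$$
We claim that in any $g_m$ consecutive times within $[1,T]$, a route-$r$ CV enters its $m$-th movement. For $m=1$ this is the event $\mathcal C_T$.

Assume the claim for some $m<|r|$. Let $j=r_m$, and call a route-$r$ CV at this stage of its route a *probe*. Take $[t,t+g_{m+1})\subseteq[1,T]$. Among the present or future probes not discharged from $j$ before step $t$, let $v$ have the earliest entry time $e$. Then $e<t+g_m$.

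By (F1), every vehicle ahead of $v$ enters $j$ by time $e+d$. Every vehicle that entered before $e-g_m-d$ has been discharged before step $t$. This is vacuous if $e\le g_m$. Otherwise a probe entered in $[e-g_m,e)$, it has been discharged by the choice of $v$, and (F1) applies. So at most $q(g_m+2d+1)$ vehicles remain to be discharged up to and including $v$.

At least $c_j$ probes enter in $(e+d,e+d+c_jg_m]$, and all are behind $v$. From time $t+(q+1)g_m+2d$ until $v$ leaves, they are in the stop-line queue, so green is not withheld. By Lemma 1, movement $j$ then discharges a vehicle at least once every $Q_i$ steps. Hence $v$ enters its next movement during $(t,t+g_{m+1})$, which proves the claim.

Let $\ell_0=\max_{r\in\mathcal R_0}|r|$, $G_i=g_{\ell_0}$ and $\Gamma_i=qG_i+2d$. Then $\Gamma_i=O(i^{\ell_0}4^{\gamma i})=o(\Delta_i)$, since $\gamma<1/2$. Every movement receives a CV in any $G_i$ consecutive times within $[1,T]$.

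Suppose that $H_j(t)\ge\Gamma_i$, and let $e=t-H_j(t)$. At least $c_j$ CVs entered $j$ in $(e+d,e+d+c_jG_i]$, the first of them by time $e+d+G_i$. They are behind the oldest vehicle, so they are all in the stop-line queue at time $t$. This gives both statements. If $H_j(t)<\Gamma_i$, statement 1 is immediate. ∎

**Definition 3 (Regular demand history).** Put $\omega_L=4M^2e^{-\alpha L}/\alpha$. For integers $N,y\ge1$ and $u\ge0$, the pair $(u,y)$ is *$N$-regular* if the following hold.

**(R1)** $\big|\nu_r(I)-a_r|I|\big|\le y/N$ for all routes with $|r|\le N$ and all intervals $I\subseteq[u-Ny,u]$ of positive times.

**(R2)** For each $L=1,\dots,N$, we have $\sum_v|r_v|\le\omega_Ly$. The sum is over the vehicles with $|r_v|>L$ that were born in $[u-ye^{\alpha|r_v|},u]$.

Let $X_N(t)$ be the supremum of those $y$ for which some $(u,y)$ with $t-Ny\le u\le t$ is not $N$-regular. Set $X_N(t)=0$ if there is no such $y$. This variable depends on neither the CV labels nor the control.

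**Lemma 3 (Tail of $X_N$).** *There are $C,\kappa>0$, depending only on $N,J,M,\alpha$, such that $\Pr(X_N(t)\ge x)\le Ce^{-\kappa x}$ for all $t,x\ge0$.*

*Proof.* Fix $(u,y)$. Condition (R1) involves finitely many routes and at most $(Ny+1)^2$ intervals. By Hoeffding's inequality, it fails with probability exponentially small in $y$.

For (R2), let $\xi_{t'}$ be the contribution of the vehicles born at time $t'\le u$. Let $\mathbf 1_v$ indicate that $v$ contributes, and let $f_{t'}=\min\{1,y^2/(u-t')^2\}$. Then
$$e^{\alpha\xi_{t'}/M}\le1+\sum_{v\text{ born at }t'}e^{\alpha|r_v|}\mathbf 1_v,\qquad \mathbf 1_v\le e^{\alpha(|r_v|-L)}\,e^{2\alpha|r_v|}f_{t'} .$$
Thus $\mathbb Ee^{\alpha\xi_{t'}/M}\le\exp(Me^{-\alpha L}f_{t'})$. Since $\sum_{t'}f_{t'}\le3y$, independence and Markov's inequality give
$$\Pr\Big(\sum_{t'}\xi_{t'}>\omega_Ly\Big)\le\exp(-Me^{-\alpha L}y).$$
Sum these bounds over $L\le N$, over the at most $Ny+1$ values of $u$, and over $y\ge x$. ∎

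**Definition 4 (Potential).** For $\eta>0$, an *$\eta$-potential* is a convex nondecreasing function $\Phi$ on $\mathbb R_+^J$ that is $q$-Lipschitz in the maximum norm and satisfies
$$\Phi(\mathbf 0)=0,\qquad \Phi(\mathbf x)\ge\sum_j(\lambda_j+\eta)x_j .$$

The last lemma is deterministic. A *trajectory* is any evolution of the network under any signals, with routes in $\mathcal R$ and at most $M$ births per step.

**Lemma 4 (Exclusion of high peaks).** *For every $\eta>0$ there is an integer $N$, depending only on $\eta$, the network, $d,M,\alpha$ and $(a_r)$, with the following property. There are no trajectory, integers $u$ and $y\ge N$, $\eta$-potential $\Phi$, and vectors $\boldsymbol\mu(t)\in\prod_j[0,c_j]$ that satisfy all of (a)–(d), where $\mathcal W=[\max\{y/N,\,u-Ny\},\,u]$.*

*(a) $H(u)=y$, and $H(t)\le y+(u-t)/N$ for $0\le t\le u$.*

*(b) The pair $(u,y)$ is $N$-regular.*

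*(c) For all $t\in\mathcal W$ and $\mathbf x\in\mathbb R_+^J$,*
$$\Phi(\mathbf x)\ge\Phi(\mathbf H(t))+\boldsymbol\mu(t)\cdot(\mathbf x-\mathbf H(t))-y/N .$$

*(d) Whenever $H_j\ge y/N$ throughout $[t_1,t_2]\subseteq\mathcal W$, the discharge of $j$ in steps $t_1,\dots,t_2-1$ is within $y/N$ of $\sum_{t_1\le t<t_2}\mu_j(t)$.*

The proof is given in Appendix A. It is essential that one $N$ works for all $\eta$-potentials, because we apply the lemma to a potential built from the random plans.

#### 3.2.2 Stability of cTransit-MP

**Theorem 2 (Stability with a bound independent of penetration).** *In the model of Section 2.1, let Assumptions 1 and 2 hold and let the demand belong to $\Lambda^{int}$. Under cTransit-MP with any budget $B$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[z(t)+H(t)\big]\le K(1+B).\tag{6}$$
*The constant $K$ depends only on the network, $d,M,\alpha$ and $(a_r)$. It depends on neither the occupancies nor which vehicles are connected. Moreover, $H(t)=o(\sqrt t)$ almost surely, so every vehicle completes its route and no queue is starved.*

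*Proof.* Take $N$ from Lemma 4 with $\eta=\epsilon/2$. Let $T_i=4^{i+1}$, and let $\mathcal G_i$ be the intersection of these events:

1. $\mathcal C_{T_i}$ holds.
2. $X_N(t)\le i^2$ for all $t<T_i$.
3. No vehicle born by time $T_i$ has a route longer than $i/\alpha$.
4. For every $j$, the number of visits to $j$ on the routes born in $(4^i,4^i+2^i]$ is within $2^i\epsilon/10$ of $2^i\lambda_j$.

Each event fails with probability $o(4^{-i})$. For the first two, use Assumption 2 and Lemma 3. The third fails with probability at most $T_iMe^{-4i}$. In the fourth, the count is a sum of $2^i$ independent terms with uniformly bounded exponential moments. Its mean is $2^i(\lambda_j+o(1))$, as one sees by truncating the route length in Assumption 1, so Bernstein's inequality applies. Hence
$$\Pr(\mathcal G_i^c)=o(4^{-i}).\tag{7}$$

Until the last step we work on $\mathcal G_i$, with $i$ above a deterministic threshold. This threshold may depend on $\gamma$, $\mathcal R_0$ and $B$.

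For $t<T_i$, let $u\le t$ maximize $H(u)-(t-u)/N$, and put $y=H(u)$. We call $(u,y)$ the *peak* of $t$. It satisfies
$$H(t)\le y,\qquad t-u\le Ny,$$
and condition (a). In particular, $H\le2y$ on $\mathcal W$. Condition (b) holds whenever $y>X_N(t)$.

**First, we bound travel times whatever the plans are.** Let
$$\Psi(\mathbf x)=\sum_n\max_\sigma\boldsymbol\mu(\sigma)\cdot\mathbf x,$$
with maxima over all splits. By Definition 1, $\Psi$ is an $\epsilon/2$-potential. Put $K_1=2N|\mathcal N|$, and suppose that a peak has $y\ge K_1\Delta_i$. Then $y>i^2$, so (b) holds.

Let $t'\in\mathcal W$ lie in epoch $i'\le i$. For large $i$ we have $\Delta_{i'}\le\Delta_i$. Mixing any split with the uniform one, with weight $1/i'$ on the latter, gives an element of $\Sigma_n^{i'}$. Therefore (3) and Lemma 2 give, at time $t'$,
$$\boldsymbol\mu\cdot\mathbf H\ \ge\ \boldsymbol\mu\cdot\hat{\mathbf H}\ \ge\ \Big(1-\frac1{i'}\Big)\Psi(\hat{\mathbf H})-|\mathcal N|\Delta_i\ \ge\ \Psi(\mathbf H)-q\Gamma_i-\frac{2qy}{i'}-\frac y{2N}.$$
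Since $t'\ge y/N\ge\Delta_i$, the index $i'$ tends to infinity with $i$, uniformly in $t'$. Also $\Gamma_i=o(y)$. Thus $\boldsymbol\mu\cdot\mathbf H\ge\Psi(\mathbf H)-y/N$ for large $i$. Together with $\boldsymbol\mu\cdot\mathbf x\le\Psi(\mathbf x)$, this gives (c).

For large $i$ we also have $y/N\ge\max\{\Gamma_i,b\}$. Condition (d) then follows from Lemma 2, (F2) and Lemma 1. This contradicts Lemma 4, so
$$H(t)<K_1\Delta_i\qquad\text{for all }t<T_i .\tag{8}$$

**Second, we show that the new plans have a positive margin.** The number $2^i\hat\lambda_j$ is the discharge of $j$ in the counting window. It equals the count in event 4, plus the outstanding visits to $j$ of the vehicles present at the start of the window, minus those of the vehicles present at its end.

By (1), (8) and event 3, both corrections are $O(i\Delta_i)=o(2^i)$. Hence $|\hat\lambda_j-\lambda_j|\le\epsilon/5$ for large $i$. The set $\Sigma_n^i$ contains a split with margin at least $\epsilon-q/i$. So (5) yields
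$$\mu_j(\hat\sigma_n)\ \ge\ \lambda_j+\epsilon-\frac qi-\frac{2\epsilon}5\ \ge\ \lambda_j+\frac\epsilon2\qquad(j\in\mathcal M_n).\tag{9}$$

**Third, we remove the dependence on the CVs.** Let $4^i+2^{i+1}\le t<T_i$, and let $(u,y)$ be its peak. By (8), $\mathcal W\subseteq[t-2NK_1\Delta_i,\,t]$. For large $i$ this interval lies after the counting window. On $\mathcal W$, the plans are therefore fixed and no green is withheld. Define
$$\Phi(\mathbf x)=\sum_n\max\Big\{\boldsymbol\mu(\hat\sigma_n)\cdot\mathbf x,\ \max_{\sigma\in\Sigma_n^i}\boldsymbol\mu(\sigma)\cdot\mathbf x-\Delta_i\Big\}.$$
By (9), $\Phi$ is an $\epsilon/2$-potential. By (3), at each time in $\mathcal W$ the target rate $\boldsymbol\mu$ is a subgradient of $\Phi$ at $\hat{\mathbf H}$. We verify (c) in two cases.

If $y\ge Nq\Gamma_i$, the observation error is small compared with the peak. Lemma 2 gives
$$\Phi(\mathbf x)\ge\Phi(\hat{\mathbf H})+\boldsymbol\mu\cdot(\mathbf x-\hat{\mathbf H})\ge\Phi(\mathbf H)+\boldsymbol\mu\cdot(\mathbf x-\mathbf H)-q\Gamma_i,$$
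which implies (c).

If $y<Nq\Gamma_i$, then $qH\le2Nq^2\Gamma_i<\Delta_i$ on $\mathcal W$ for large $i$. Every target is then the plan, and the plan attains each maximum in $\Phi(\mathbf H)$. So $\boldsymbol\mu$ is an exact subgradient at $\mathbf H$, and (c) holds again.

If $y>N(b+d+1)$, condition (d) follows from (F2) and Lemma 1. Lemma 4 now gives
$$H(t)\le y\le\max\{X_N(t),\,N(b+d+1)\}\qquad(4^i+2^{i+1}\le t<T_i).\tag{10}$$
The right side does not involve the CV labels.

**Finally, we average over time.** By (8), the first $2^{i+1}$ steps of epoch $i$ contribute at most $2^{i+1}K_1\Delta_i=o(4^i)$ to $\sum_tH(t)$ on $\mathcal G_i$. Since $H(t)\le t$ always, (7) shows that $\mathcal G_i^c$ contributes at most $T_i^2\Pr(\mathcal G_i^c)=o(4^i)$ to the expected sum over the epoch. These errors total $o(T)$ over the epochs that start before $T$. By (10),
$$\limsup_T\frac1T\sum_{t<T}\mathbb EH(t)\le\sup_t\mathbb EX_N(t)+N(b+d+1).$$
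Lemma 3, (1) and $b=qS^2(B+1)$ give (6).

By (7) and the Borel–Cantelli lemma, (8) holds almost surely for all large $i$. Thus $H(t)=o(\sqrt t)$. A vehicle that stayed on a movement forever would make $H(t)$ grow linearly, so there is no such vehicle. ∎

## 4 Queue bound under fixed turning ratios

Theorem 2 does not show how $K$ depends on the margin. We now determine this dependence in the usual routing model of MP control.

In the *turning-ratio model*, the vectors of births on the movements are bounded and i.i.d. over time, with mean $\mathbf a$. Routes are independent Markov chains. A vehicle moves from $j$ to $j'$ with probability $R_{j'j}$, where $\mathbf R$ has spectral radius below one. Future births and turns keep these laws given the history, which includes CV labels, joining times and signals. With unused movements deleted, Assumption 1 holds and $\boldsymbol\lambda=(\mathbf I-\mathbf R)^{-1}\mathbf a$.

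**Theorem 3 (Optimal order in the margin).** *In the turning-ratio model with Assumption 2 and margin $\epsilon>0$, cTransit-MP satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ez(t)\le C\Big(B+\frac1\epsilon\Big).$$
*The constant $C$ depends only on the network, $\mathbf R$, $d$ and the bound on births. Conversely, there is an intersection at which, for every $0<\epsilon\le1/4$, some demand of margin $\epsilon$ forces a long-run mean queue of at least $1/(32\epsilon)$ under every controller, even with full observation.*

*Proof.* Let $\mathbf Z(t)=(\mathbf I-\mathbf R)^{-1}\mathbf z(t)$, and let $\mathbf D(t)$ be the vector of discharges in step $t$. Then
$$\mathbf Z(t+1)-\mathbf Z(t)=\boldsymbol\lambda-\mathbf D(t)+\boldsymbol\xi(t+1),$$
where the $\boldsymbol\xi(t)$ are bounded martingale differences.

Put $\mathbf w=(\mathbf I-\mathbf R)^{-1}\mathbf 1$, $\bar w=\max_jw_j$, and $\|\mathbf x\|=\max_j|x_j|/w_j$. Since $\mathbf R\mathbf w=\mathbf w-\mathbf 1$, we have $\|\mathbf R\mathbf x\|\le(1-1/\bar w)\|\mathbf x\|$. Define
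$$\delta=\frac{\epsilon}{4\bar w},\qquad\delta'=\frac{\delta}{4\bar w},\qquad\zeta_t=\max_{0\le u\le t}\Big(\Big\|\sum_{u<t'\le t}\boldsymbol\xi(t')\Big\|-\delta'(t-u)\Big).$$
If $\zeta_t>x>0$, then for some integer $l\ge1$ a sum with $t-u\le lx/\delta'$ has norm above $lx$. By Azuma's maximal inequality, this has probability at most $Ce^{-\kappa l\delta'x}$, with $\kappa>0$ independent of $\epsilon$. Summing over $l$ and integrating gives $\mathbb E\zeta_t\le C/\epsilon$.

Work on $\mathcal G_i$ with $i$ large, and put $t_*=4^i+2^{i+1}$. By (10), $H\le i^2$ on $[t_*,T_i)$. On this interval every target is therefore the plan, and (9) applies.

Fix $t\in[t_*+2^i,T_i)$. Let $u\in[t_*,t]$ maximize $\|\mathbf Z(u)\|-\delta(t-u)$, and choose $j$ with $y:=\|\mathbf Z(u)\|=Z_j(u)/w_j$. Then $\|\mathbf Z(t)\|\le y$ and $\delta(t-u)\le y$.

Let $u'$ be the last time in $[t_*,u]$ with $z_j\le q(d+1)$, or $u'=t_*$ if there is none. By (1) and (F2), all greens of $j$ in steps $u',\dots,u-1$ are saturated. The noise on $(u',u]$ has norm at most $2\zeta_t+\delta'(u-u')+2\delta'(t-u)$. Lemma 1 and (9) therefore give
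$$y\le\frac{Z_j(u')}{w_j}-\delta(u-u')+b+2\zeta_t+\frac y{2\bar w}.\tag{11}$$

Suppose first that $z_j(u')\le q(d+1)$. The identity $\mathbf Z=\mathbf z+\mathbf R\mathbf Z$ and the choice of $u$ imply
$$Z_j(u')/w_j\le q(d+1)+(1-1/\bar w)y+\delta(u-u').$$
Then (11) gives $y\le2\bar w\,(q(d+1)+b+2\zeta_t)$.

Otherwise $u'=t_*$, and $Z_j(t_*)\le Ci^2$. Now (11) and $\delta(t-u)\le y$ give, for large $i$,
$$y/4\le Ci^2-\delta(t-t_*)/4+b+2\zeta_t\le b+2\zeta_t .$$

In both cases $z(t)\le C(1+B+\zeta_t)$. The first $3\cdot2^i$ steps of the epoch and the event $\mathcal G_i^c$ contribute $o(4^i)$, as in Theorem 2. Since $\epsilon\le q$, the upper bound follows.

For the converse, take the intersection of Theorem 1 with independent Bernoulli births of rate $p=1/2-\epsilon$ on both movements. Under any controller,
$$z(t+1)\ge(z(t)-1)^++A_{t+1},$$
where the $A_t$ are i.i.d. Binomial$(2,p)$. The chain satisfying this recursion with equality is the standard discrete-time single-server queue. Its stationary mean is
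$$\mathbb EA+\frac{\mathbb E[A(A-1)]}{2(1-\mathbb EA)}\ \ge\ \frac{p^2}{2\epsilon}\ \ge\ \frac1{32\epsilon}.\qquad∎$$

## 5 Conclusion and Future Work

Building on Transit-MP (Tan et al., 2025), this study proposed cTransit-MP, which applies the same pressure within locally calibrated green budgets. For point-queue networks under Assumptions 1 and 2, it is strongly stable in the whole interior of the admissible region. Its long-run bound does not depend on the penetration rates, even when they vanish. Under fixed turning ratios the bound has the optimal order $1/\epsilon$.

These guarantees have limits. They are asymptotic, and the length of the transient does depend on the CVs. Counting windows take a vanishing share of time, but they can hold vehicles, including buses, for several CV headways. Transit priority acts within the budget $B$, and we prove no reduction in passenger delay. No simulations were performed.

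Future work should address spillback, lost time at phase changes, and demand that varies by time of day. The exponent $1/2$ in Assumption 2 comes from the cost of the counting windows, and we do not claim that it is optimal.

## Appendix A: Proof of Lemma 4

We need a change-of-time formula that allows jumps.

**Lemma 5.** *Let $A$ be nondecreasing and Lipschitz, and let $\chi$ be nondecreasing on $[t_1,t_2]$. Suppose that $D=A\circ\chi$ is Lipschitz. Then $\theta=\chi'$ is positive almost everywhere on $\{D'>0\}$. For every continuous $f$ on $[0,\infty)$ with $f(0)=0$,*
$$\int_{\chi(t_1)}^{\chi(t_2)}f(A'(x))\,dx=\int_{[t_1,t_2]\cap\{D'>0\}}\theta\,f(D'/\theta)\,dt .$$

*Proof.* For $\chi(t_1)\le x<\chi(t_2)$, let $t^*=\sup\{t:\chi(t)\le x\}$. Monotonicity and the continuity of $D$ give $D(t^*)=A(x)$. Hence $\chi$ maps the measure $D'\,dt$ on $[t_1,t_2]$ to the measure $A'\,dx$ on $[\chi(t_1),\chi(t_2)]$.

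It follows that, for almost every $t$ with $D'(t)>0$, the derivative $A'(\chi(t))$ exists and is positive. The chain rule gives $D'=A'(\chi)\theta$ there. Now integrate $f(A')/A'$ against the two measures. ∎

Suppose that Lemma 4 fails, and take a counterexample for every $N$.

**First, we pass to a limit.** Let scaled time $t\le0$ stand for real time $u+\lfloor yt\rfloor$. The network is empty at negative real times. Since $u\ge y$, we may assume that $-u/y\to t_0\in[-\infty,-1]$.

A *class* is a pair $k=(r,m)$ with $1\le m\le|r|$. Put $a_k=a_r$, and write $k\in j$ if $r_m=j$. Among the route-$r$ vehicles born by time $u$, let $-yA_k^N(t)$ count those that have not entered their $m$-th movement by scaled time $t$. Let $-yD_k^N(t)$ count those that have not left it. Thus $D^N_{r,m}=A^N_{r,m+1}$. Also define the nondecreasing functions
$$\chi_j^N(t)=\big(\lfloor yt\rfloor-H_j(u+\lfloor yt\rfloor)\big)/y .$$

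The counts change by at most $q$ per step, and their scaled values at $t=0$ are bounded by (1). Use the Arzelà–Ascoli and Helly theorems and a diagonal argument. Along a subsequence:

- $A_k^N$ and $D_k^N$ converge locally uniformly to nondecreasing $q$-Lipschitz functions $A_k$ and $D_k$;
- $\chi_j^N$ converges pointwise to a nondecreasing function $\chi_j$;
- the scaled partial sums of $\boldsymbol\mu$, normalized to vanish at $t=0$, converge on $(t_0,0]$ to a Lipschitz function $\mathbf U$;
- the functions $\Phi(y\,\cdot)/y$ converge locally uniformly to an $\eta$-potential, again called $\Phi$.

Put $h_j(t)=t-\chi_j(t)$ and $\theta_j=\chi_j'$. By (a), $0\le h_j\le1$ and $\max_jh_j(0)=1$.

All vehicles that entered a movement before its oldest vehicle have left. By (F1), none that entered more than $d$ steps after it has left. Together with (R1), this gives
$$A_{r,1}(t)=a_r\max\{t,t_0\},\qquad D_k(t)=A_k(\chi_j(t))\quad(k\in j).\tag{12}$$
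Induction along the route, using $h_j\le1$, yields
$$a_r(t-|r|)\le D_{r,m}(t)\le A_{r,m}(t)\le a_rt\qquad(t\ge t_0).\tag{13}$$

Next we check that no flow is lost to long routes in the limit. Fix an integer $T\ge1$, and consider a vehicle with route length $\ell$ that is present at some real time in $[u-Ty,u]$. If it is on a movement at time $u-g$, then by (a) it entered that movement no earlier than $u-(1+1/N)g-y$. Iterating backwards, it was born at most
$$(1+1/N)^\ell(T+2\ell)\,y$$
steps before $u$. This is at most $ye^{\alpha\ell}$ once $N\ge2/\alpha$ and $\ell$ exceeds some $L_0(T)$. By (R2),
$$\sum_{|r|>L}\sum_m|D^N_{r,m}(t)|\le\omega_L\qquad(-T\le t\le0,\ \ L_0(T)\le L\le N).$$
Since $\omega_L\to0$, the sum $\sum_{k\in j}D_k^N$ converges to $D_j:=\sum_{k\in j}D_k$. The function $D_j$ is $q$-Lipschitz, and $D_j'=\sum_{k\in j}D_k'$ almost everywhere.

**Second, we identify the limiting control.** Take $t\in(t_0,0)$ at which $\mathbf h$, $\mathbf U$, $\Phi\circ\mathbf h$ and all $D_j$ are differentiable. Almost every $t$ qualifies.

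Each $\chi_j^N$ is monotone and $\chi_j$ is continuous at $t$. So for any $\delta>0$, the scaled vector $\mathbf H$ is within $\delta$ of $\mathbf h(t)$ on $[t,t+\rho]$, provided that $\rho$ is small and $N$ is large. Average (c) over this interval. Letting $N\to\infty$, then $\rho\to0$, then $\delta\to0$, we obtain
$$\Phi(\mathbf x)\ge\Phi(\mathbf h(t))+\mathbf U'(t)\cdot(\mathbf x-\mathbf h(t))\qquad(\mathbf x\in\mathbb R_+^J).$$

Thus $t'\mapsto\Phi(\mathbf h(t'))-\mathbf U'(t)\cdot\mathbf h(t')$ has a minimum at $t$, and its derivative vanishes there. Taking $\mathbf x=\mathbf 0$ also gives $\mathbf U'\cdot\mathbf h\ge\Phi(\mathbf h)$.

If $h_j(t)>0$, condition (d) gives $D_j'(t)=U_j'(t)$. If $h_j(t)=0$, then $h_j'(t)=0$. Therefore, almost everywhere on $(t_0,0)$,
$$\frac d{dt}\Phi(\mathbf h)=\sum_jD_j'(1-\theta_j),\qquad\sum_jD_j'h_j\ge\sum_j(\lambda_j+\eta)h_j .\tag{14}$$

**Third, we construct a Lyapunov function.** Let $\phi_k(x)=x\log(x/a_k)-x$, with $\phi_k(0)=0$. Its minimum is $-a_k$, attained at $x=a_k$. For $t\ge t_0$ and $k\in j$, define
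$$E_k(t)=\int_{\chi_j(t)}^t\phi_k(A_k'(x))\,dx,\qquad V(t)=\Phi(\mathbf h(t))+\sum_kE_k(t).$$
For $k=(r,m)$, (13) and $A_k'\le q$ give
$$-a_rh_j\le E_k\le a_r|r|\log(q/a_r).\tag{15}$$

These bounds are summable over classes. Indeed, there are at most $J^\ell$ routes of length $\ell$, each satisfies
$$a_r\log(q/a_r)\le a_r\ell\log(2J)+q(2J)^{-\ell},$$
and $\sum_ra_r|r|^3<\infty$. So $V$ is bounded. By (15) and Definition 4, $V\ge\eta\sum_jh_j$. In particular,
$$V(0)\ge\eta .\tag{16}$$

Let $t_0\le t_1<t_2\le0$ with $t_1$ finite. Since $\theta\phi_k(x/\theta)=\phi_k(x)-x\log\theta$, Lemma 5 and (12) give
$$E_k(t_2)-E_k(t_1)=\int_{t_1}^{t_2}\big[\phi_k(A_k')-\phi_k(D_k')+D_k'\log\theta_j\big]\,dt .$$
Here and below, a product with a factor $D_k'$ or $D_j'$ is zero wherever that factor is zero.

Along a route, the first two terms telescope to $\phi_{r,1}(a_r)-\phi_{r,1}(D'_{r,|r|})$, which is at most zero. Put $\psi(\theta)=\theta-1-\log\theta\ge0$. Each $\theta_j$ is locally integrable, so we may sum over the routes to get
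$$\sum_k\big(E_k(t_2)-E_k(t_1)\big)\le\int_{t_1}^{t_2}\sum_jD_j'\big[\theta_j-1-\psi(\theta_j)\big]\,dt .$$

Each $h_j$ increases at rate at most one, so $\Phi(\mathbf h(t))-qt$ is nonincreasing. The increment of $\Phi\circ\mathbf h$ is therefore at most the integral of its derivative. Adding the first relation in (14) gives
$$V(t_2)+\int_{t_1}^{t_2}\sum_jD_j'\,\psi(\theta_j)\,dt\le V(t_1).\tag{17}$$

**Finally, we reach a contradiction.** Suppose first that $t_0$ is finite. The network is empty before $t_0$, so monotonicity of $\chi_j$ gives $\mathbf h(t_0)=\mathbf 0$. Then $V(t_0)=0$, contradicting (16) and (17).

Now let $t_0=-\infty$. Unmarked integrals below are over $[-T,0]$, with $T\to\infty$. By (17), $\int D_j'\psi(\theta_j)$ is bounded. For every $\delta>0$ there is $C_\delta$ with $|\theta-1|\le\delta+C_\delta\psi(\theta)$. Hence
$$\int D_j'\,|\theta_j-1|=o(T).\tag{18}$$

We claim that $\int|D_k'-a_k|=o(T)$ for every class. Argue along a route, assuming $\int|A_k'-a_k|=o(T)$. This holds for the first class by (12). Lemma 5 with $f(x)=(x-a_k)^+$ gives $\int(D_k'-a_k\theta_j)^+=o(T)$. Moreover,
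$$(D_k'-a_k)^+\le(D_k'-a_k\theta_j)^++D_k'|\theta_j-1| .$$
By (18), $\int(D_k'-a_k)^+=o(T)$. By (13), $\int(D_k'-a_k)=O(1)$. This proves the claim for $k$, which is also the hypothesis for the next class.

Every movement $j$ has some class $k\in j$, and
$$a_k(1-\theta_j)^+\le D_k'|1-\theta_j|+|D_k'-a_k| .$$
Hence $\int(1-\theta_j)^+=o(T)$ for all $j$.

Let $F(t)=\sum_jh_j(t)\,(\lambda_jt-D_j(t))$. By (13), the factors $\lambda_jt-D_j(t)$ are nonnegative and bounded by a constant $C$. They are also Lipschitz. So $F$ is bounded, and $F(t)-C't$ is nonincreasing for some $C'$. By the second relation in (14), almost everywhere,
$$F'\le-\eta\sum_jh_j+C\sum_j(1-\theta_j)^+ .$$
Since $F(0)-F(-T)\le\int F'$, we obtain $\int\sum_jh_j=o(T)$.

There are thus times $t_l\le0$ with $\mathbf h(t_l)\to\mathbf 0$. Each $E_k(t_l)$ tends to zero because its integrand is bounded. By (15) and dominated convergence, $V(t_l)\to0$. But (16) and (17) give $V(t_l)\ge V(0)\ge\eta$. This contradiction proves Lemma 4. ∎
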